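# Sequential Bargaining for Mobile Data Offloading under Convex Costs: Exact Solution and Tight Welfare Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Iosifidis, Huang, Tassiulas and Li solved the sequential Nash bargaining between a mobile network operator (MNO) and many access point owners (APOs), and concluded that it maximizes social welfare. Their proof of efficiency assumes a linear serving cost for the MNO. We solve the game for every differentiable convex serving cost and heterogeneous APOs with differentiable, strictly convex costs. The solution contains theirs as a special case, but in general it is inefficient. Every bargaining order achieves half of the optimal welfare, and this is tight even if the order is random or chosen by the MNO. When the APOs are small and their total supply is not exponentially steep, the outcome under a random order follows an explicit differential equation. With high probability it then achieves three quarters of the optimum, up to a vanishing additive error, and no ordering rule guarantees more. We also show that the order changes the MNO's payoff by a factor of at most 3/2, which is tight. Finally, bargaining over convex tariffs that never price below marginal cost restores full efficiency.

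## I. Introduction

### A. Background and Motivations

An MNO can relieve a congested macrocell by paying the owners of WiFi or femtocell access points to carry part of its traffic. It must agree with each owner on an amount and a payment. Gao *et al.* [1] modeled this as a one-to-many Nash bargaining. Their sequential bargaining theorem [1, Theorem 1] says that the agreed amounts are socially optimal. It also says that each APO earns half of its expected marginal contribution, computed as though every later APO were present with probability 1/2.

The efficiency claim is proved for an additive, hence linear, serving cost [1, Appendix, Assumption 1]. In that case the negotiations do not interact. The payoff formula is then derived with all amounts fixed at their socially optimal values, even after a disagreement. Under congestion, however, the serving cost is strictly convex. A disagreement then changes how much the MNO buys later, and a large early purchase weakens the later APOs. This raises two questions.

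- *Technical issue:* What is the solution when each step determines both the amount and the payment?
- *Economic issue:* How much welfare does it lose, and how much can a better protocol recover?

### B. Contributions

We work in the model of [1], with complete information and strictly convex APO costs (Assumption 1 below).

**Bargaining Solution.** Theorem 1 gives the unique solution without the linearity assumption. It recovers the theorem of [1] for linear cost. If the serving cost is strictly convex and two APOs have interior optimal amounts, it shows that every order is inefficient.

**Bargaining Protocol.** Theorems 2 and 3 give the following worst-case fractions of the optimal welfare. A *large market*, defined in Section III-D, has small APOs and a total supply that is not exponentially steep.

| Bargaining order | All markets | Large-market limit |
|---|---|---|
| Arbitrary | 1/2 | 1/2 |
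| Best for the MNO | 1/2 | 1/2 |
| Uniformly random | 1/2 | **3/4** |
| Best for welfare | between 1/2 and 3/4 | **3/4** |

The main contributions are the following.

- We obtain the tight constants in the table, together with the limiting solution under a random order and an explicit error bound.
- We give a class of tariffs under which efficiency, a closed payoff formula, the early-mover advantage and order invariance all hold for convex serving costs (Theorem 4).
- For the original contracts, we show that every order gives the MNO at least 2/3 of its payoff under any other order, and that 2/3 is tight (Theorem 5).

Section II reviews the literature and Section III gives the model. Sections IV and V analyze the bargaining. Section VI gives an example and Section VII concludes. All proofs are in the Appendix.

## II. Literature Review

### A. Mobile Data Offloading

The model and the interpretation through randomly present APOs come from [1]. The closest later work is that of Yu, Cheung and Huang [2]. They study yes-or-no WiFi deployment and let later decisions respond to earlier ones. They show that the order matters to the MNO, give an algorithm for its best order, and show that moving early can hurt a venue owner. Our recursion (3) is the divisible analogue of their backward induction. We are not aware of earlier tight welfare bounds or large-market limits for either model.

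### B. Nash Bargaining Theory

We apply Nash's solution [3] at each step. It is well known that a party may distort its trades to gain in other negotiations; see Aghion and Bolton [4] and Stole and Zwiebel [5]. Marx and Shaffer [6], [7] study this effect for one buyer and two sellers. The restriction on tariffs in Section V-D is suggested by their analysis of below-cost pricing. Münster and Reisinger [8] determine which order is best when agents differ in bargaining power. Our question is how far the outcome can be from the optimum.

Theorem 5 is a prophet inequality. Its constant is suggested by Hill's single-choice bound for bounded variables [9]. For divisible items with general random valuations, Oliveira, Singh and Singla [10] prove the ratio 1/2. Approximating a random path by a differential equation, as in Theorem 3, is a standard method.

## III. System Model

### A. System Description

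One MNO faces the APOs in $[N]=\{1,\dots,N\}$. We measure offloaded traffic by the macrocell resource it saves; in the notation of [1], $y_n=x_n/\theta_n$. APO $n$ can carry any $y_n\in[0,a_n]$, where $a_n>0$, and we put $A=\sum_n a_n$.

Throughout, $I_1,\dots,I_N$ are independent fair $\{0,1\}$ variables, and $S_n=\{j\ge n:I_j=1\}$. We write $u^+=\max\{u,0\}$.

### B. MNO Modeling

Let $C$ be the serving cost and $b_0$ the load without offloading. Offloading a total $s$ saves $R(s)=C(b_0)-C(b_0-s)$. We extend $R$ along its tangent beyond $A$. With payments $z_n$, the MNO's payoff is $R(\sum_n y_n)-\sum_n z_n$.

### C. APO Modeling

APO $n$ loses profit $c_n(y_n)$, so its payoff is $\pi_n=z_n-c_n(y_n)$. All results use the following assumption.

**Assumption 1.** The functions $R$ and $c_n$ are continuously differentiable, nondecreasing, and zero at zero. The function $R$ is concave with $r:=R'(0)>0$. Each $c_n$ is strictly convex.

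In [1], the conditions on $c_n$ hold when the APO's own traffic is profitable and its demand has a continuous, strictly increasing distribution function on the relevant range. Adding one common linear term to $R$ and all $c_n$ changes no amount or payoff. Hence all our examples can be made to satisfy the condition $C'>0$ of [1].

At a price $\lambda$, define supply and demand by
$$q_n(\lambda)=\arg\max_{0\le y\le a_n}\{\lambda y-c_n(y)\},\qquad Q=\sum_nq_n,\qquad D(\lambda)=\big|\{s\ge0:R'(s)>\lambda\}\big|.$$
Here $|\cdot|$ is length, possibly infinite. Each $q_n$ is continuous and nondecreasing.

### D. Social Welfare

The social welfare is $\Psi(\boldsymbol y)=R(\sum_ny_n)-\sum_nc_n(y_n)$. Its unique maximizer satisfies $y_n^o=q_n(p)$, where $p=R'(Q(p))$. Let $\Psi^o(S)$ be the maximum welfare using only the APOs in $S$, and let $\Psi^o=\Psi^o([N])$.

**Lemma 1 (Price Integrals).** For $s\ge0$ and $0\le y\le q_n(r)$,
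$$R(s)=\int_0^r\min\{s,D(\lambda)\}\,d\lambda,\qquad c_n(y)=\int_0^r(y-q_n(\lambda))^+d\lambda .$$
Moreover, $\Psi^o(S)=\int_0^r\min\{D(\lambda),\sum_{n\in S}q_n(\lambda)\}\,d\lambda$.

Let $H=\sum_n(a_n/A)^2$ be the Herfindahl index of the capacities. Let $L\in[1,\infty]$ be the least number such that $Q$ is $(LA/r)$-Lipschitz. Put
$$\eta=\sqrt{H\ln(eL/H)}.$$
A *large-market sequence* is a sequence of instances with $\eta\, rA/\Psi^o\to0$. For example, it suffices that the capacities are comparable, $N\to\infty$, $L=e^{o(N)}$, and $\Psi^o/(rA)$ is bounded away from zero.

In our notation, [1, Theorem 1] states that $\boldsymbol y^*=\boldsymbol y^o$ and
$$\pi_n^*=\tfrac12\,\mathbb E\big[\Psi(y^o_1,\dots,y^o_n,I_{n+1}y^o_{n+1},\dots,I_Ny^o_N)-\Psi(y^o_1,\dots,y^o_{n-1},0,I_{n+1}y^o_{n+1},\dots,I_Ny_N^o)\big].\tag{1}$$

## IV. A Simple One-to-One Bargaining

The Nash bargaining solution (NBS) maximizes the product of the two players' gains over disagreement, subject to both gains being nonnegative. With transferable utility, it maximizes the joint gain and divides it equally.

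Suppose that the MNO has already bought $s$, and values a total $u$ at $f(u)$. Let $f$ be concave, nondecreasing and continuously differentiable. Define
$$(\Gamma_nf)(s)=\tfrac12f(s)+\tfrac12\max_{0\le y\le a_n}\{f(s+y)-c_n(y)\}.\tag{2}$$

**Lemma 2 (One-to-One NBS).** The amount agreed with APO $n$ is the unique solution of $y=q_n(f'(s+y))$. The MNO's value, net of its payment to APO $n$, is $(\Gamma_nf)(s)$. This function is concave, nondecreasing and continuously differentiable, with
$$(\Gamma_nf)'(s)=\tfrac12f'(s)+\tfrac12f'(s+y).$$

## V. One-to-Many Bargaining

### A. Sequential Bargaining

Label the APOs in bargaining order. As in [1], agreements are binding and an APO that disagrees does not return. Let $V_n(s)$ be the MNO's eventual payoff when it enters Step $n$ having bought $s$, ignoring earlier payments. Step $n$ has four parts.

1. *Disagreement:* The MNO gets $V_{n+1}(s)$ and the APO gets $0$.
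2. *Agreement:* Under $(y,z)$ they get $V_{n+1}(s+y)-z$ and $z-c_n(y)$.
3. *Payoff gain:* The largest joint gain is $G_n(s)=\max_y\{V_{n+1}(s+y)-V_{n+1}(s)-c_n(y)\}$.
4. *Bargaining solution:* Each side gains $G_n(s)/2$.

Therefore
$$V_{N+1}=R,\qquad V_n=\Gamma_nV_{n+1}=V_{n+1}+\tfrac12G_n.\tag{3}$$
We call the resulting outcome $(\boldsymbol y^*,\boldsymbol\pi^*)$ the S-NBS. Let $U$ be the MNO's payoff and $W=\Psi(\boldsymbol y^*)$ the welfare. Put $s_n=\sum_{j\le n}y_j^*$, $s_n^o=\sum_{j\le n}y_j^o$ and $\lambda_n=V_{n+1}'(s_n)$.

**Theorem 1 (Sequential Bargaining Solution).** Under Assumption 1, the following hold for every order.

(a) The S-NBS is unique, with $y_n^*=q_n(\lambda_n)$, $\pi_n^*=\frac12G_n(s_{n-1})$ and $U=V_1(0)$.

(b) Prices decline: $r\ge\lambda_1\ge\dots\ge\lambda_N\ge0$. Also, $s_n\ge s_n^o$ for every $n$.

(c) If $q_n(r)=y_n^o$ for all $n$, then $\boldsymbol y^*=\boldsymbol y^o$ and (1) holds. This covers linear $R$, and also the case $y_n^o=a_n$ for all $n$.

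(d) If $R$ is strictly concave on $[0,A]$ and $0<y_n^o<a_n$ for at least two APOs, then $W<\Psi^o$.

The rest of the analysis uses two descriptions of $V_n$.

**Lemma 3 (Virtual Market).** The value $V_n(s)$ is the maximum of
$$\mathbb E\Big[R\Big(s+\sum_{j\ge n}Y_j\Big)-\sum_{j\ge n}c_j(Y_j)\Big]$$
over all policies in which $Y_j\in[0,I_ja_j]$ is a function of $I_n,\dots,I_j$.

Thus each pair acts as if later APOs were present only half of the time, although all of them are in fact present.

**Lemma 4 (Price Comparison).** For any price $\mu$, let $Z=s+\sum_{j\ge n}I_jq_j(\mu)$. Then
$$(V_n'(s)-\mu)^+\le\mathbb E(R'(Z)-\mu)^+,\qquad(\mu-V_n'(s))^+\le\mathbb E(\mu-R'(Z))^+.$$

### B. Social Welfare under the NBS

**Theorem 2 (Welfare Guarantee).** Under Assumption 1, every order satisfies $W\ge U\ge\frac12\Psi^o$. For every $\varepsilon>0$ there exist:

(a) an instance with two APOs and an order with $W\le(\frac12+\varepsilon)\Psi^o$;

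(b) a sequence of instances with $H\to0$ and $\Psi^o/(rA)$ bounded away from zero, in which a uniformly random order has $\mathbb EW\le(\frac12+\varepsilon)\Psi^o$;

(c) a large-market sequence in which every order maximizing $U$ has $W\le(\frac12+\varepsilon)\Psi^o$.

### C. Large Markets

Choose units so that $A=r=1$. Give each APO an independent uniform time $t_n\in[0,1]$, and bargain in order of increasing time. This is a uniformly random order.

At time $t$, the MNO counts on half of the remaining supply. This suggests the following system for the total purchase $\sigma$ and the price $\mu$:
$$\sigma(0)=0,\qquad\sigma'(t)=Q(\mu(t)),\qquad\mu(t)=R'\Big(\sigma(t)+\frac{1-t}{2}\,Q(\mu(t))\Big).\tag{4}$$
The corresponding welfare is
$$\overline W=R(\sigma(1))-\int_0^1\sum_nc_n\big(q_n(\mu(t))\big)\,dt.$$

**Theorem 3 (Large-Market Solution).** Suppose that Assumption 1 holds, $A=r=1$ and $L<\infty$.

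(a) System (4) has a unique solution, and $\overline W\ge\frac34\Psi^o$.

(b) With probability at least $1-H$ over the random times,
$$\sup_{0\le t\le1}\Big|\sum_{n:\,t_n\le t}y_n^*-\sigma(t)\Big|\le8\eta,\qquad|W-\overline W|\le19\eta,$$
and hence $W\ge\frac34\Psi^o-19\eta$.

(c) For every $\varepsilon>0$, there is a large-market sequence with identical APOs in which every order has $W\le(\frac34+\varepsilon)\Psi^o$.

A random order uses no information about the APOs, yet it has the best possible worst-case guarantee in large markets. Theorem 2(b) shows that the dependence on $L$ cannot be dropped.

### D. Bargaining over Tariffs

Now let Step $n$ determine a tariff $T_n:[0,a_n]\to\mathbb R$. After Step $N$, the MNO chooses the amounts that maximize its payoff, and pays $T_n(y_n)$ to each APO that signed. A tariff is *admissible* if it is continuously differentiable and strictly convex, and $T_n'\ge c_n'$. The fixed fee $T_n(0)$ is unrestricted. We assume that an indifferent pair signs.

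**Theorem 4 (Tariff Bargaining Solution).** Under Assumption 1, sequential Nash bargaining over admissible tariffs has a solution in which every tariff is cost plus a fixed fee. In every solution the final amounts are $\boldsymbol y^o$, and APO $n$ earns
$$\pi_n=\tfrac12\,\mathbb E\big[\Psi^o([n]\cup S_{n+1})-\Psi^o([n-1]\cup S_{n+1})\big].\tag{5}$$
The MNO earns $\widehat U=\mathbb E\,\Psi^o(S_1)$, whatever the order. No APO loses by exchanging places with its immediate predecessor.

The same quantity $\widehat U$ controls the effect of the order under the original contracts.

**Theorem 5 (Effect of the Order on the MNO).** Under Assumption 1, the S-NBS of every order satisfies
$$\max\Big\{\tfrac23\widehat U,\ \widehat U-\tfrac12rA\sqrt H\Big\}\le U\le\widehat U.$$
Hence the MNO's payoffs under two orders differ by a factor of at most $3/2$. This factor is best possible.

In a large market, randomizing the order therefore costs the MNO a vanishing fraction of its payoff. On the instances of Theorem 2(c), it raises welfare from about $\frac12\Psi^o$ to at least about $\frac34\Psi^o$.

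## VI. An Example

Take two APOs with $a_n=\frac12$ and $c_n(y)=y+y^2/2$, and let $R(s)=2s-s^2/2$. The optimum is $(\frac13,\frac13)$, and (1) gives the payoffs $(\frac1{12},\frac1{18})$.

In Step 2, the agreed amount is $(1-s)/2$. Hence $V_2'(s)=1+\frac34(1-s)$, and Step 1 solves $y=\frac34(1-y)$. The S-NBS has amounts $(\frac37,\frac27)$ and payoffs $(\frac9{112},\frac2{49})$. So both the amounts and the payoffs depart from the formulas of [1], even for two identical APOs.

## VII. Conclusions

We solved sequential offloading bargaining under convex serving costs. Its tight welfare guarantee is 1/2 in general, and 3/4 under a random order in large markets. Admissible tariffs remove the loss.

We have not determined the guarantee of the welfare-best order over all markets; our results place it between 1/2 and 3/4. We have also not revisited concurrent bargaining or the grouping of APOs.

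## Appendix: Proofs

We use Hoeffding's inequality [11]. For independent $X_j\in[0,a_j]$, the sum exceeds its mean by at least $u>0$ with probability at most $\exp(-2u^2/\sum_ja_j^2)$. The same bound holds below the mean.

### A. Proofs for Lemmas 1–4

*Lemma 1.* We have $R'(u)=|\{\lambda\in[0,r]:\lambda<R'(u)\}|$. For $0<u\le q_n(r)$, we have $c_n'(u)=|\{\lambda\in[0,r]:q_n(\lambda)<u\}|$. Integrating over $u$ gives the first two formulas.

Apply them to the optimum for $S$, which has amounts $q_n(p_S)$, total $s$, and price $p_S=R'(s)$. Write $Q_S=\sum_{n\in S}q_n$. For $\lambda<p_S$ we have $Q_S(\lambda)\le s\le D(\lambda)$, and the welfare integrand is $Q_S(\lambda)$. For $\lambda>p_S$ we have $D(\lambda)\le s\le Q_S(\lambda)$, and it is $D(\lambda)$. ∎

*Lemma 2.* The objective in (2) is strictly concave in $y$. Its maximizer is therefore unique and continuous in $s$, and its optimality condition is $y=q_n(f'(s+y))$. Equal division of the gain gives (2). The objective is jointly concave in $(s,y)$, so the maximum is concave in $s$. By the envelope theorem, its derivative is $f'(s+y)\ge0$. ∎

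*Lemma 3.* Conditioning on $I_n$ shows that (3) is the Bellman equation of the stated problem. ∎

*Lemma 4.* We use backward induction; the case $n=N+1$ is immediate. Let $y$ be the amount agreed at state $s$, and let $\lambda=V_{n+1}'(s+y)$. If $\lambda>\mu$, then $y=q_n(\lambda)\ge q_n(\mu)$, so $\lambda\le V_{n+1}'(s+q_n(\mu))$. In all cases, then,
$$(\lambda-\mu)^+\le\big(V_{n+1}'(s+q_n(\mu))-\mu\big)^+.$$
By Lemma 2,
$$(V_n'(s)-\mu)^+\le\tfrac12\big(V_{n+1}'(s)-\mu\big)^++\tfrac12\big(V_{n+1}'(s+q_n(\mu))-\mu\big)^+.$$
The induction hypothesis gives the first inequality. The second follows in the same way, because $\lambda<\mu$ implies $y\le q_n(\mu)$. ∎

### B. Proof for Theorem 1 in Section V-A

(a) Apply Lemma 2 backward from Step $N$.

(b) By Lemma 2, every $V_n'$ takes values in $[0,r]$, and for $n\ge2$,
$$\lambda_{n-1}-\lambda_n=\tfrac12\big[V_{n+1}'(s_{n-1})-V_{n+1}'(s_n)\big]\ge0.\tag{6}$$
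Suppose that $s_N<s_N^o$. Then $\lambda_n\ge\lambda_N=R'(s_N)\ge p$ for all $n$, so $\boldsymbol y^*\ge\boldsymbol y^o$, a contradiction. Hence $s_N\ge s_N^o$. The differences $q_n(\lambda_n)-q_n(p)$ are first nonnegative and then nonpositive, and their total is nonnegative. So all their partial sums are nonnegative.

(c) Here $q_n=y_n^o$ throughout $[p,r]$. We claim that on $[0,s_{n-1}^o]$ we have $V_n'\in[p,r]$ and
$$V_n(s)=\mathbb E\Big[R\Big(s+\sum_{j\ge n}I_jy_j^o\Big)-\sum_{j\ge n}c_j(I_jy_j^o)\Big].$$
This holds for $n=N+1$. If it holds for $n+1$, then $y_n^o$ solves $y=q_n(V_{n+1}'(s+y))$ whenever $s\le s_{n-1}^o$. Lemma 2 then gives the claim for $n$. Thus $\boldsymbol y^*=\boldsymbol y^o$, and substituting into $\pi_n^*=\frac12G_n(s_{n-1}^o)$ gives (1).

(d) By (2), every $V_n$ is strictly concave on $[0,A]$. Suppose that $\boldsymbol y^*=\boldsymbol y^o$, and let $i<j$ have interior amounts. Then $\lambda_i=c_i'(y_i^o)=p=\lambda_N$. But $y_j^*>0$ makes (6) strict at $n=j$, so $\lambda_i>\lambda_N$. This is a contradiction, and the optimum is unique. ∎

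### C. Proof for Theorem 2 in Section V-B

Use the policy $Y_n=I_ny_n^o$ in Lemma 3. Concavity gives $R(\alpha s_N^o)\ge\alpha R(s_N^o)$ for $\alpha\in[0,1]$. The expected saving is therefore at least $\frac12R(s_N^o)$, while the expected cost is $\frac12\sum_nc_n(y_n^o)$. So $U\ge\frac12\Psi^o$. Also $W=U+\sum_n\pi_n^*\ge U$.

**Smoothing.** The examples below use Lipschitz functions with kinks and linear pieces. Recursion (3) and Lemma 3 still apply to them. We call any sequence of successive maximizers a *path*.

To meet Assumption 1, replace $R'(s)$ by its average over $[s,s+h]$. Replace $c_n'(y)$ by $hy$ plus its average over $[y-h,y]$. Derivatives are extended by constants where needed. Each function changes by $O(h)$ uniformly, and each new $q_n$ is $(1/h)$-Lipschitz.

The optimum $\Psi^o$ then changes by $O(Nh)$, and by Lemma 3 so do all $V_n$ on reachable states. As $h\to0$, every limit point of the smoothed S-NBS is therefore a path of the original instance. There are finitely many orders, so a bound valid for all paths carries over with arbitrarily small error.

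**(a)** Let $R(s)=\min\{s,1\}$, $a_1=a_2=1$, $c_1(y)=(\frac12-\kappa)y$ and $c_2=0$, with $\kappa>0$ small. Then $V_2(s)=(1+s)/2$ on $[0,1]$, so $y_1^*=1$. Thus $W=\frac12+\kappa$, while $\Psi^o=1$.

**(b)** Fix a small $\kappa>0$, and put $\gamma=1-\kappa$ and $R(s)=\min\{s,1\}$. Take $M$ *free* APOs with capacity $1/M$ and zero cost. Take $k$ *costly* APOs with capacity $b=1/(\kappa k)$ and cost $\gamma y$. Then $\Psi^o=1$ and $A=1+1/\kappa$, and $H\to0$ as $k,M\to\infty$.

Let $f_j$ be the result of applying the operator of a costly APO to $R$ exactly $j$ times. By induction, $f_j$ is 1-Lipschitz, is constant on $[1,\infty)$, and has slope at least $\gamma+\kappa2^{-j}$ on $[0,1]$. Indeed, for $s<1$ the maximizer in (2) is $\min\{b,1-s\}$, so the maximum has slope at least $\gamma$.

A run of $\ell$ free APOs sends a nondecreasing 1-Lipschitz function $f$ to $\mathbb Ef(s+\mathrm{Bin}(\ell,\frac12)/M)$. This is within $1/(2\sqrt M)$ of $f(s+\ell/(2M))$. The operators (2) commute with translations and do not increase uniform distances. There are at most $k+1$ runs. So when $j$ costly APOs and free capacity $m$ remain, the continuation value is within $(k+1)/(2\sqrt M)$ of $f_j(s+m/2)$.

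By the slope bound, a costly APO met at state $s$ and followed by free capacity $m$ sells at least
$$\min\{b,\,1-s-m/2\}-\xi,\qquad \xi=\frac{(k+1)2^k}{\kappa\sqrt M}.$$
Let $B$ be the amount already bought from costly APOs. Then $s\le B+1-m$, so after this step that amount is at least $\min\{B+b,m/2\}-\xi$.

In the first $\lfloor\kappa M\rfloor$ positions we have $m\ge1-\kappa$. If those positions contain at least $\kappa k/2$ costly APOs, the final value of $B$ is at least $(1-\kappa)/2-k\xi$. In that case
$$W\le1-\gamma B\le1-\tfrac12(1-\kappa)^2+k\xi.$$
As $M\to\infty$, we have $\xi\to0$, and the number of costly APOs in those positions tends in distribution to $\mathrm{Bin}(k,\kappa)$. This is at least $\kappa k/2$ with probability tending to one as $k\to\infty$. Since always $W\le1$, it suffices to fix $\kappa$ small, let $k\to\infty$, and take $M$ large enough for each $k$.

**(c)** Fix $\kappa\in(0,\frac14)$; implied constants may depend on $\kappa$. All capacities are 1. Take $M$ *rigid* APOs with cost $(1-2\kappa)y$, and $2M$ *flexible* APOs with cost $\frac12(y^2-(1-\kappa)^2)^+$. On $[0,3M]$ put
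$$\widetilde R(s)=s-\frac{\kappa s^2}{6M},\qquad R(s)=\widetilde R\big(\min\{s,(2+\kappa)M\}\big).$$

We first solve the game with $\widetilde R$. Suppose that $f$ is quadratic on $[0,n]$, with $f''=-g<0$ and $f'\in[1-\kappa,1]$. At a state $s\le n-1$, a rigid APO sells 1. A flexible APO sells the root $y\in[1-\kappa,1]$ of $y=f'(s+y)$. Hence
$$\Gamma_{\rm rig}f(s)=f(s+\tfrac12)-\frac g8-\frac{1-2\kappa}2,\qquad\Gamma_{\rm flex}f(s)=f(s)+\frac{f'(s)^2}{4(1+g)}+\frac{(1-\kappa)^2}4.$$
Both are quadratic on $[0,n-1]$, with slopes in $[1-\kappa,1]$. The first keeps $g$. The second replaces it by
$$\hat g=g-\frac{g^2}{2(1+g)}\ge\frac g{1+g}.$$
So $1/g$ starts at $3M/\kappa$ and grows by at most 1 per flexible APO. Thus $\kappa/(5M)\le g\le1$ throughout.

The two formulas give
$$\Gamma_{\rm rig}\Gamma_{\rm flex}f-\Gamma_{\rm flex}\Gamma_{\rm rig}f=\frac{g-\hat g}8=\frac{g^2}{16(1+g)}\ge\frac{\kappa^2}{800M^2}.$$
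This constant passes unchanged through the earlier operators. Under $\widetilde R$, placing all rigid APOs first therefore beats every other sequence of types by at least $\kappa^2/(800M^2)$.

Now return to $R$, and smooth with $h=M^{-4}$. Consider any order, any $n\le M+1$ and any $s\le n-1$. Under every policy in Lemma 3, the final total is at most $M+\sum_{j>M}I_j$. By Hoeffding's inequality, this exceeds $(2+\kappa)M$ with probability at most $e^{-\kappa^2M}$. Also $0\le\widetilde R-R\le M$. Writing $\widetilde V_n$ for the values under $\widetilde R$, we obtain
$$|V_n(s)-\widetilde V_n(s)|\le Me^{-\kappa^2M}+O(Mh)=O(M^{-3}).$$

For large $M$, every order maximizing $U$ thus puts all rigid APOs first. In each of those $M$ steps, the objective is within $O(M^{-3})$ of a function with slope at least $\kappa$. So each rigid APO sells $1-O(M^{-3})$, and
$$W\le(2+\kappa)M-(1-2\kappa)M+o(1)=(1+3\kappa)M+o(1).$$
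Buying $1-\kappa$ from each flexible APO shows that $\Psi^o\ge2(1-\kappa)^2M-o(1)$. Finally, $H=1/(3M)$, $L\le M^4$ and $rA\le3M$, so this is a large-market sequence. Taking $\kappa$ small completes the proof. ∎

### D. Proof for Theorem 3 in Section V-C

**(a)** *Step I: Existence and monotonicity.* For fixed $(t,s)$, the map
$$\mu\mapsto\mu-R'\big(s+\tfrac{1-t}2Q(\mu)\big)$$
is continuous and strictly increasing. It is nonpositive at 0 and nonnegative at 1. Its unique root is continuous in $(t,s)$ and nonincreasing in $s$.

Thus (4) is a differential equation for $\sigma$ with a bounded continuous right side that is nonincreasing in $\sigma$. Peano's theorem gives a solution. It is unique because the squared difference of two solutions is nonincreasing.

Put $\zeta(t)=\sigma(t)+\frac{1-t}2\sigma'(t)$, so that $\mu=R'(\zeta)$. We claim that $\mu$ is nonincreasing. Suppose that $\mu(u)<\mu(v)$ with $u<v$. We may move $u$ so that it minimizes $\mu$ on $[u,v]$. Then
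$$\zeta(v)\ge\sigma(u)+\Big(v-u+\frac{1-v}2\Big)Q(\mu(u))\ge\zeta(u).$$
This gives $\mu(v)\le\mu(u)$, a contradiction.

*Step II: The bound at each price.* By Lemma 1, the cost term in $\overline W$ equals $\int_0^1\int_0^1(\sigma'(t)-Q(\lambda))^+dt\,d\lambda$. Since $\sigma'$ is nonincreasing,
$$\overline W=R(\sigma(1))-\int_0^1\max_{0\le t\le1}\{\sigma(t)-tQ(\lambda)\}\,d\lambda.\tag{7}$$
Hence $\overline W=\int_0^1w(\lambda)\,d\lambda$, where
$$w=\min\{\sigma(1),D\}-\max_t\{\sigma(t)-tQ\},$$
with $D$ and $Q$ evaluated at $\lambda$. By Lemma 1, it suffices to show that $w\ge\frac34\min\{D,Q\}$.

If $\lambda<\mu(1)=R'(\sigma(1))$, then $D\ge\sigma(1)$ and the maximum is attained at $t=1$. So $w=Q$.

Otherwise $D\le\sigma(1)$, and the maximum is attained at $\tau=\min\{t:\mu(t)\le\lambda\}$. For any constant $d$,
$$\frac{\mathrm d}{\mathrm dt}\,\frac{d-\sigma(t)}{(1-t)^2}=\frac{2\,(d-\zeta(t))}{(1-t)^3}.\tag{8}$$
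For $t<\tau$ we have $R'(\zeta(t))>\lambda$, so $\zeta(t)\le D$. Taking $d=D$ in (8) gives $D-\sigma(\tau)\ge(1-\tau)^2D$. Therefore
$$w=D-\sigma(\tau)+\tau Q\ge\big((1-\tau)^2+\tau\big)\min\{D,Q\}\ge\tfrac34\min\{D,Q\}.$$

**(b)** All quantities being compared lie in $[0,1]$, so we may assume $\eta<\frac18$. Put
$$\delta=e^{-2\eta^2/H}=\Big(\frac H{eL}\Big)^2,\qquad\mu_n=\mu(t_n),\qquad Q_t(\lambda)=\sum_{t_n\le t}q_n(\lambda).$$

*Step I: A good event.* We show that, with probability at least $1-H$, the following hold for all $t,\lambda\in[0,1]$:
$$|Q_t(\lambda)-tQ(\lambda)|\le3\eta,\tag{9}$$
$$\Big|\sum_{t_n\le t}q_n(\mu_n)-\sigma(t)\Big|\le2\eta,\tag{10}$$
$$\sum_n\big[q_n(\mu_n+\delta)-q_n(\mu_n-\delta)\big]\le\eta.\tag{11}$$
The random sums in (9) and (10) have independent terms in $[0,a_n]$. Their means are $tQ(\lambda)$ and $\sigma(t)$.

Take $K=\lceil1/\eta\rceil+1$ equally spaced times. Take $K$ prices between which $Q$ increases by at most $\eta$. Both grids include 0 and 1. At each grid point, a deviation above $\eta$ has probability at most $2\delta$. If no such deviation occurs, monotonicity gives (9) and (10) everywhere, because the means vary by at most $2\eta$ and $\eta$ within a cell.

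The left side of (11) has mean $\int_0^1[Q(\mu(t)+\delta)-Q(\mu(t)-\delta)]\,dt\le2L\delta$, and we apply Markov's inequality. Since $K^2+K\le2/\eta^2$ and $\eta^2\ge H$, the total failure probability is at most
$$\frac{4\delta}{\eta^2}+\frac{2L\delta}\eta\le\frac{6L\delta}H=\frac{6H}{e^2L}<H.$$

*Step II: Tracking the solution.* Fix distinct positive times satisfying (9)–(11), and label the APOs in time order. Put $e_n=s_n-\sum_{j\le n}q_j(\mu_j)$, with $e_0=0$.

Suppose that $e_n>5\eta$, and let $Z=s_n+\sum_{j>n}I_jq_j(\mu_n)$. By (9) and (10),
$$\mathbb EZ\ge\sigma(t_n)+3\eta+\tfrac12\big[(1-t_n)Q(\mu_n)-3\eta\big]\ge\zeta(t_n)+\eta.$$
By Hoeffding's inequality, $Z\ge\zeta(t_n)$ with probability at least $1-\delta$. In that case $R'(Z)\le\mu_n$. Lemma 4 gives $\lambda_n\le\mu_n+\delta$, so
$$e_n-e_{n-1}\le q_n(\mu_n+\delta)-q_n(\mu_n).$$
Sum this over the steps since the last index $k$ with $e_k\le5\eta$. By (11), $e_n\le6\eta$.

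Likewise, $e_n<-5\eta$ implies $\mathbb EZ\le\zeta(t_n)-\eta$. The second inequality of Lemma 4 then gives $\lambda_n\ge\mu_n-\delta$, and the same summation gives $e_n\ge-6\eta$. So $|e_n|\le6\eta$ for all $n$. Together with (10), this proves the bound $8\eta$.

*Step III: Welfare.* By Theorem 1(b), for fixed $\lambda$ the differences $y_n^*-q_n(\lambda)$ are first nonnegative and then nonpositive. The sum of their positive parts is thus their largest partial sum. Lemma 1 gives
$$W=R(s_N)-\int_0^1\max_{0\le t\le1}\Big\{\sum_{t_n\le t}y_n^*-Q_t(\lambda)\Big\}\,d\lambda.$$
Compare this with (7). The first terms differ by at most $8\eta$, and the integrands by at most $8\eta+3\eta$. So $|W-\overline W|\le19\eta$.

**(c)** Fix $\kappa\in(0,\frac14)$. Let $Q$ be piecewise linear through the points
$$(0,0),\quad(\kappa,\tfrac12),\quad(1-\kappa,\tfrac12+\kappa),\quad(1,1).$$
Take $N\ge2$ identical APOs with $a_n=1/N$ and $c_n'(y)=Q^{-1}(Ny)$. Let $R'$ equal 1 on $[0,\frac12]$, fall linearly to 0 at $\frac12+\kappa$, and remain 0 afterwards. Then $H=1/N$ and $L=1/(2\kappa)$. Buying $1/(2N)$ from each APO shows that $\Psi^o\ge(1-\kappa)/2$. So these instances form a large-market sequence.

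Suppose that $\zeta(t)<\frac12$ for some $t$. Then $\mu=1$ on $[0,t]$, which gives $\zeta(t)=(1+t)/2$, a contradiction. Hence $\zeta\ge\frac12$ throughout, and (8) with $d=\frac12$ gives $\sigma(\frac12)\ge\frac38$.

In (7), take $t=\frac12$ for $\lambda\le1-\kappa$, and $t=0$ otherwise. This gives
$$\overline W\le\frac{1+\kappa}2-(1-\kappa)\Big(\frac18-\frac\kappa2\Big)\le\frac38+2\kappa.$$
All orders have the same welfare, and the event in (b) has positive probability. So every order has $W\le\frac38+2\kappa+19\eta$. Take $\kappa$ small and $N$ large. ∎

### E. Proof for Theorem 4 in Section V-D

Let $\mathcal T$ be a collection of signed tariffs, and let $S$ be a set of other APOs. Define
$$\omega(\mathcal T,S)=\max_{\boldsymbol y}\Big\{R\Big(\sum_iy_i\Big)-\sum_{T_i\in\mathcal T}T_i(y_i)-\sum_{j\in S}c_j(y_j)\Big\},$$
where all remaining amounts are zero. The maximizer is unique. Each of its amounts is a supply at the common price at which $R'$ of the total supply equals that price. Enlarging $S$ weakly lowers this price, and hence weakly lowers each signed APO's amount.

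We prove two statements by backward induction. Starting from Step $n$ with any $\mathcal T$:

- the MNO's payoff is $\mathbb E\,\omega(\mathcal T,S_n)$;
- the final amounts attain $\omega(\mathcal T,\{n,\dots,N\})$.

Both hold for $n=N+1$.

Suppose that APO $n$ signs $T=c_n+m$, where $m$ is nondecreasing. For $S\subseteq F=\{n+1,\dots,N\}$, let $y^S$ be its amount in the maximizer of $\omega(\mathcal T\cup\{T\},S)$. By induction, the APO earns $m(y^F)$ and the MNO earns $\mathbb E\,\omega(\mathcal T\cup\{T\},S_{n+1})$. Since $y^F\le y^S$,
$$\omega(\mathcal T\cup\{T\},S)+m(y^F)\le\omega(\mathcal T\cup\{T\},S)+m(y^S)\le\omega(\mathcal T,S\cup\{n\}).\tag{12}$$
A constant $m$ gives equality for every $S$. Fixed fees make utility transferable, so a cost-plus-fee tariff is an NBS. Every $S$ has positive probability, so every NBS gives equality throughout (12) for every $S$.

The two optimization problems in (12) therefore have the same maximizer, which proves the second statement. They also satisfy
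$$\omega(\mathcal T\cup\{T\},S)=\omega(\mathcal T,S\cup\{n\})-\pi_n.\tag{13}$$
The MNO's disagreement payoff is $\mathbb E\,\omega(\mathcal T,S_{n+1})$. Equal division gives
$$\pi_n=\tfrac12\mathbb E\big[\omega(\mathcal T,S_{n+1}\cup\{n\})-\omega(\mathcal T,S_{n+1})\big].$$
The MNO thus earns $\mathbb E\,\omega(\mathcal T,S_n)$, which completes the induction.

Along the solution, repeated use of (13) shows that before Step $n$,
$$\omega(\mathcal T,S)=\Psi^o([n-1]\cup S)-\sum_{i<n}\pi_i.$$
This proves (5). The two statements for $n=1$ give the MNO's payoff and the final amounts.

Finally, Lemma 1 expresses $\Psi^o(S)$ as an integral of submodular set functions. So an APO's marginal contribution weakly increases when another APO is removed. After an exchange of places, the former predecessor appears in (5) with probability $\frac12$ instead of 1. The APO that moved forward therefore does not lose. ∎

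### F. Proof for Theorem 5 in Section V-D

Lemma 3 gives $U\le\widehat U$, because $\widehat U$ is the value when all the $I_n$ are known in advance.

*The factor 2/3.* For $S$ uniform among the subsets of $[j]$, put
$$P_j=\mathbb E\max_{(y_i)_{i\in S}}\Big\{V_{j+1}\Big(\sum_{i\in S}y_i\Big)-\sum_{i\in S}c_i(y_i)\Big\}.$$
Then $P_0=U$ and $P_N=\widehat U$.

Fix $S\subseteq[j-1]$. As functions of $(y_i)_{i\in S}$, let
$$\alpha=V_{j+1}\Big(\sum_{i\in S}y_i\Big)-\sum_{i\in S}c_i(y_i),\qquad g=G_j\Big(\sum_{i\in S}y_i\Big).$$
Concavity of $V_{j+1}$ gives $0\le g\le G_j(0)$. Given $S$, the contribution to $P_{j-1}$ is $\max(\alpha+g/2)$. The contribution to $P_j$ is $\frac12\max\alpha+\frac12\max(\alpha+g)$.

Now $\max(\alpha+g/2)$ is at least $\max\alpha$, and also at least $\max(\alpha+g)-G_j(0)/2$. Averaging these two bounds gives $P_j-P_{j-1}\le G_j(0)/4$. By (3), $\sum_jG_j(0)=2U$. Hence $\widehat U-U\le U/2$.

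*The additive bound.* Let $Y_n$ be the optimal amounts for the random set $S_1$, and let $\bar y_n=\mathbb E[Y_n\mid I_n=1]$. By Jensen's inequality,
$$\widehat U\le R\Big(\tfrac12\sum_n\bar y_n\Big)-\tfrac12\sum_nc_n(\bar y_n).$$
The policy $I_n\bar y_n$ in Lemma 3 falls short of the right side by at most
$$r\,\mathbb E\Big|\sum_n(I_n-\tfrac12)\bar y_n\Big|\le\tfrac12rA\sqrt H.$$

*Tightness.* Let $R(s)=\min\{s,1\}$. Take one APO with zero cost and $k$ APOs with cost $y/2$, all of capacity 1. If the free APO is last, the value function before its step has slope at most $\frac12$. The others then add nothing, and $U=\frac12$. If the free APO is first, Lemma 3 gives $U=\frac12+\frac14(1-2^{-k})$. The ratio tends to $\frac32$, and the smoothing of Appendix C preserves this limit. ∎
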